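# Factorial Convergence of IRLS: Lower and Upper Bounds for Noiseless Robust Regression and Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

*Iteratively reweighted least-squares (IRLS) can converge quadratically, but the known guarantees of this kind begin only once the error is comparable to the smallest outlier residual. We ask how fast IRLS can be uniformly over the outlier magnitudes, when the inliers are noiseless and the outlier fraction $\eta$ is a small constant.*

*For regression with an $m\times n$ Gaussian feature matrix and a given horizon $T$, we construct responses on which the relative error after $T$ steps is at least $(c\eta/T)^T$ with high probability. This holds for every choice of weights that are non-increasing in the residuals and spread over $\tilde\Omega(nT/\eta)$ samples. Conversely, standard non-convex weights scaled by the median residual nearly attain this rate from every initialization. Hence, if $m\gtrsim n\log(1/\delta)\log^2m$, the optimal number of iterations for relative error $\delta$ within this class of methods is*

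$$(1+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

*For point cloud registration, the lower bound needs no spread condition. There we also show that convex losses, and $\ell_p$-losses with a schedule fixed in advance, are at best linearly convergent in the worst case.*

> *It would be interesting to examine other weighing functions ... for robust regression.*
>
> Mukhoty, Gopakumar, Jain & Kar [8]

## 1. Introduction

### 1.1. The Estimation Problem and Monotone Reweighting

We study the following model. All vector norms are Euclidean.

**Problem 1.** Let $\mathcal C\subset\mathbb R^n$ be closed. We observe matrices $A_i$ and responses $y_i=A_ix^*+o_i$ for $i=1,\dots,m$, and wish to recover $x^*\in\mathcal C$. Sample $i$ is an *inlier* if $o_i=0$ and an *outlier* otherwise. There are at most $k$ outliers, and we write $\eta:=k/m$.

Two cases are of main interest. In *Gaussian regression*, $A_i=a_i^\top$ with independent $a_i\sim\mathcal N(0,I_n)$, and $\mathcal C=\mathbb R^n$. In *point cloud registration*, $x=(R,h)\in \mathrm{SO}(3)\times\mathbb R^3\subset\mathbb R^{12}$ and $A_ix=Rq_i+h$ for *source points* $q_i\in\mathbb R^3$.

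Let $r_i(x):=\|A_ix-y_i\|$. At iteration $t$, IRLS chooses weights $w_i$ and computes

$$x^{(t+1)}\in\operatorname*{argmin}_{x\in\mathcal C}\sum\nolimits_{i=1}^m w_i\,r_i(x)^2. \tag{1}$$

We denote the error by $e_t:=\|x^{(t)}-x^*\|$. A lower bound must restrict the weights, since the indicator of the inlier set would solve the problem in one step.

**Definition 1.** Non-negative weights, not all zero, are *monotone at $x$* if $r_i(x)\le r_j(x)$ implies $w_i\ge w_j$. They are *$N$-spread* if $\sum_iw_i\ge N\max_iw_i$. A run of (1) is monotone, or $N$-spread, if the weights of every step have that property at the current iterate.

The usual weights $\rho'(r_i)/r_i$ are monotone whenever $\rho(\sqrt{\cdot})$ is concave and non-decreasing. This covers the smoothed $\ell_p$, Huber, Geman–McClure and truncated least-squares (TLS) losses, under any *graduated non-convexity* (GNC) schedule [10, 18]. Definition 1 also allows a new loss at every step, even one chosen with knowledge of $x^*$.

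### 1.2. Known Rates for IRLS and Related Methods

**Global linear rates.** For robust regression, global linear convergence is known for hard thresholding [2] and for IRLS with the $\ell_1$-loss [8, 9, 10]. Lerman et al. [7] obtain it for robust subspace recovery. These results give iteration bounds proportional to $\log(1/\delta)$ for relative error $\delta$.

**Local superlinear rates.** For the $\ell_p$-loss with $p<1$, local convergence of order $2-p$ was proved in [4] for sparse recovery and in [9] for robust regression. Shen and Sanghavi [13] obtain local superlinear behavior for iterative trimming on separated mixtures.

Our starting point is the work of Peng, Kümmerle and Vidal [10], who use

$$w_i=\max\{r_i(x^{(t)}),\epsilon^{(t)}\}^{p-2} \tag{2}$$

with the schedule $\epsilon^{(t+1)}=\beta(\epsilon^{(t)})^{2-p}$. For Gaussian regression, their Theorem 2 states that the inequality $e_t\le\epsilon^{(t)}$ persists from step to step. It requires $\beta$ to exceed a multiple of $r_{\min}^{p-1}$, where $r_{\min}$ is the smallest outlier magnitude. At a fixed outlier fraction and $p<1$, this bound decays only if $e_0\lesssim r_{\min}$. To reach that region, [10, Section 3.3] proposes a preliminary phase with $p=1$, which is linearly convergent.

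**Negative results.** Failure examples for particular IRLS methods appear in [1, 15], and one-step lower bounds for nuclear norm IRLS appear in [6]. We know of no earlier rate lower bound that covers all monotone weights. Nor do we know of a global superlinear guarantee for IRLS that is independent of the outlier magnitudes.

Can a better loss or schedule remove $r_{\min}$ from the quadratic rate of [10]? If not, is a linear phase unavoidable?

### 1.3. Our Contribution

In the settings below, the answer to both questions is no. The best uniform rate is roughly $T^{-T}$, which we call *factorial*.

- In Section 2, we give a Gaussian regression instance on which every monotone, $\tilde\Omega(nT/\eta)$-spread run has $e_T\ge(c\eta/T)^Te_0$ (Theorem 1).

- In Section 3, we analyze Algorithm 1 for a small outlier fraction. Over $T$ steps from any initialization, it contracts as if there were only $\lceil k/T\rceil$ outliers (Theorem 2). This is a deterministic result under a non-degeneracy assumption. It allows any closed constraint set and covers TLS and Geman–McClure weights, which addresses the question in [10, Section 6] about rates beyond $\ell_p$-losses. With enough Gaussian samples, the upper and lower bounds on the iteration count agree in the leading constant (Corollary 2).

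- In Section 4, we prove the lower bound for registration with no spread condition. We also show that the worst-case rate there is at best linear if the loss is convex, or if the schedule in (2) is fixed in advance (Theorem 3).

> **Algorithm 1: IRLS with the median schedule**
>
> 1. Input: the data, a weight profile $\omega$, and any $x^{(0)}\in\mathcal C$.
> 2. For $t=0,1,2,\dots$:
>    - Let $\epsilon^{(t)}$ be the $\lceil m/2\rceil$-th smallest of the residuals $r_i(x^{(t)})$.
>    - If $\epsilon^{(t)}=0$, keep $x^{(t+1)}=x^{(t)}$.
>    - Otherwise set $w_i=\omega\big(r_i(x^{(t)})/\epsilon^{(t)}\big)$ and solve (1).

We claim the analysis of Algorithm 1 as new, but not its design. Scaling by a median residual is classical [5], and schedules based on order statistics are used in [4, 7].

## 2. A Lower Bound for Gaussian Regression

The hard instance spends a $1/T$ share of its outliers on each of $T$ scales. Fix $x^*$, a unit vector $u$, and $\nu_0>0$. Independently of the features, split $k$ indices into groups $G_0,\dots,G_{T-1}$ of size at least $k/(2T)$. With $\nu_j:=(c\eta/T)^j\nu_0$, set

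$$o_i=\nu_j\operatorname{sgn}(a_i^\top u)\quad(i\in G_j),\qquad o_i=0\quad\text{otherwise}. \tag{3}$$

We measure progress by the distance to a ray,

$$d(z):=\min_{\lambda\ge0}\|z+\lambda u\|\le\|z\|.$$

**Theorem 1** (Lower Bound). *There are absolute constants $c,C>0$ such that the following holds. Let $1\le T\le k\le m/2$ and $N\ge C(nT/\eta)\log^2m$. With probability at least $1-2/m$, every monotone $N$-spread run on instance (3) with $d(x^{(0)}-x^*)\ge\nu_0$ satisfies*

$$e_t\ge(c\eta/T)^t\,\nu_0,\qquad t=0,\dots,T.$$

*In particular, $e_T\ge(c\eta/T)^Te_0$ if $x^{(0)}=x^*+\nu_0u$.*

We comment on **(i)** the quantifiers, **(ii)** the initialization, **(iii)** the spread condition, and **(iv)** the proof.

**(i)** One instance and one event serve for all runs, so the weights may depend on the data in any way. The instance does depend on $T$. Its smallest outlier is $r_{\min}=\nu_{T-1}$, which is why the theorem is consistent with local quadratic convergence.

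**(ii)** Any fixed $x^{(0)}\ne x^*$ has the form $x^*+\nu_0u$. The least-squares initialization is covered as well when $N\le m$. It results from one step with equal weights, so a run started there has $e_t\ge\nu_{t+1}$ for $t<T$.

**(iii)** The spread condition excludes steps that rest on very few samples, as in RANSAC. For instance, if the $n$ smallest residuals belong to inliers, then keeping only those samples recovers $x^*$ exactly. The required $N$ grows only polylogarithmically in $m$.

**(iv)** All outliers in (3) pull the normal equation in direction $u$ the same way, so their effects cannot cancel. As long as $d(x^{(t)}-x^*)\ge\nu_t$, no threshold on the residuals that retains many samples can separate $G_t$ from the inliers. Monotone weights are mixtures of thresholds, so they cannot do so either.

## 3. The Median Schedule Converges Factorially

### 3.1. A Deterministic Guarantee

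We make one assumption on the weights and one on the data.

**Assumption 1.** For some $p\in[0,1)$ and all $r\ge0$,

$$\tfrac14\mathbf 1\{r\le1\}\le\omega(r)\le\max\{r,1\}^{p-2}.$$

The upper envelope gives the $\ell_p$ weights (2), up to a common factor. With $p=0$, the assumption also admits the TLS profile $\mathbf 1\{r\le 1\}$, the Geman–McClure profile $(1+r^2)^{-2}$, the Cauchy profile $(1+r^2)^{-1}$, and the Welsch profile $\exp(-r^2)$.

**Assumption 2.** We have $1\le k\le m/8$. There is $\gamma>0$ such that, for every unit vector $v\in\mathbb R^n$, at most $m/8$ inliers have $\|A_iv\|\le\gamma$, and at most $3m/8$ inliers have $\|A_iv\|>1$.

The threshold $1$ is only a normalization, since rescaling all $(A_i,y_i)$ by a common factor does not change the iterates. For integers $1\le s\le m$, define

$$\Lambda(s):=\max\Big\{s,\ \max_{|S|\le s,\ \|v\|=1}\sum_{i\in S}\|A_iv\|^2\Big\},\qquad \alpha(s):=\frac{64\,\Lambda(s)}{\gamma^2m}.$$

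The inner maximum is the subset strong smoothness constant of [2]. One can read $\alpha(s)$ as the contraction factor associated with $s$ outliers.

**Theorem 2** (Upper Bound). *Suppose Assumptions 1 and 2 hold and $\alpha(k)\le1/6$. Then, from every initialization, Algorithm 1 satisfies $e_{t+1}\le e_t/2$ for all $t$, and*

$$e_T\le\Big(\frac{6\,\alpha(\lceil k/T\rceil)}{1-p}\Big)^Te_0\qquad\text{for all }T\ge1. \tag{4}$$

An outlier much smaller than $e_t$ has little effect on the step, and one much larger than $e_t$ is usually given little weight. Since $e_t$ halves at each step, each outlier matters for only a bounded number of steps. An average step therefore faces $O(k/T)$ outliers.

We turn this average into a product by the AM–GM inequality. That device is familiar from conjugate gradient and quasi-Newton methods [12, 17]. Iteration counts of the form $\log/\log\log$ also occur for Newton's method in fractional combinatorial optimization [11].

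### 3.2. The Iteration Complexity of Gaussian Regression

**Corollary 1.** *There are absolute constants $\eta_0,C'>0$ such that the following holds for Gaussian regression with $m\ge C'n$ and $0<\eta\le\eta_0$. With probability at least $1-2/m$, for all choices of $x^*$, of the outliers and of $x^{(0)}$, Assumption 2 holds, and Algorithm 1 under Assumption 1 satisfies*

$$e_T\le\bigg[\frac{C'}{1-p}\Big(\frac nm+\frac\eta T\log\frac{3T}\eta\Big)\bigg]^Te_0,\qquad 1\le T\le k.$$

Here the positions and values of the outliers may depend on the features. Combining this with Theorem 1 determines the iteration complexity.

**Corollary 2.** *Fix $\eta\in(0,\eta_0]$, $\varepsilon\in(0,1)$, and a non-increasing $\omega$ satisfying Assumption 1. Let $\delta$ be sufficiently small in terms of $\eta,\varepsilon,p$. Put $L:=\log(1/\delta)$ and $N:=C(nL/\eta)\log^2m$, and suppose $m\ge8N$. With probability at least $1-4/m$:*

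*(a) Algorithm 1 is monotone and $N$-spread. On every instance and from every initialization, it reaches $e_T\le\delta e_0$ within $\lceil(1+\varepsilon)L/\log L\rceil$ steps.*

*(b) On some instance and from some initialization, every monotone $N$-spread run needs more than $(1-\varepsilon)L/\log L$ steps to do so.*

**Remark 1** (*Limits on GNC schedules*). Suppose the weights (2) are used and $e_t\le\epsilon^{(t)}$. Under Assumption 2, at least half of the residuals are at most $e_t$, so the weights are $m/2$-spread. Suppose also that $m/2$ meets the spread requirement of Theorem 1. Then, on instance (3) started at $x^*+\nu_0u$, every schedule that maintains $e_t\le\epsilon^{(t)}$ for $t\le T$ has $\epsilon^{(T)}\ge(c\eta/T)^Te_0$. Thus no schedule yields a guarantee of the form [10, Theorem 2] that has order greater than one and is free of $r_{\min}$.

## 4. Point Cloud Registration: What Makes IRLS Fast?

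For bounded point clouds, Theorem 2 has no logarithmic loss.

**Corollary 3.** *Suppose all source points lie in the unit ball. Suppose that, for some $\gamma_0\in(0,1]$, every plane has at most $m/8$ inlier source points within distance $\gamma_0$ of it. There is an absolute constant $C''$ such that, if $0<\eta\le\gamma_0^2/C''$, then Algorithm 1 under Assumption 1 satisfies, from every initialization,*

$$e_T\le\Big(\frac{C''\eta}{(1-p)\gamma_0^2\,T}\Big)^Te_0,\qquad 1\le T\le k.$$

The next theorem gives a matching lower bound, and shows that two natural classes of methods are slower. Call a monotone run *convex* if, at each step, $r_i\le r_j$ also implies $w_ir_i\le w_jr_j$. For the weights $\rho'(r_i)/r_i$, this holds when $\rho$ is convex.

**Theorem 3.** *Let $3\le k\le m/2$. Fix any $m-k$ non-collinear inlier source points in the unit ball, any ground truth $(R^*,h^*)$, and the initialization $(R^*,h^*+e_0u)$, where $\|u\|=1$ and $e_0>0$. For each statement below, one can add $k$ outliers, with source points in the unit ball, that make it true.*

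*(i) Given $1\le T\le k/3$: every monotone run has $e_T\ge(\eta/(2T))^Te_0$.*

*(ii) Every convex monotone run has $e_t\ge\eta^te_0$ for all $t$.*

*(iii) Given that $k\ge6$ is even, and given $T\ge1$, $p\in[0,1)$ and any positive sequence $\{\epsilon^{(t)}\}_t$: the run with weights (2) has*

$$e_T\ge\tfrac15\,(\eta/8)^{\frac{2-p}{1-p}T}\,e_0 .$$

These instances satisfy the hypotheses of Corollary 3 whenever the inlier cloud and $\eta$ do. On such problems, with $\gamma_0$ fixed and $T\le k/3$, the optimal worst-case relative error of monotone IRLS is therefore $(\Theta(\eta/T))^T$.

Part (iii) separates data-driven schedules from all schedules fixed in advance, including non-monotone ones. It gives a worst-case reason to anneal adaptively, as is done in practice in [14].

## 5. Conclusion, Limitations, and Future Work

**Conclusion.** In the settings above, quadratic convergence cannot hold uniformly over the outlier magnitudes, but a linear phase can be avoided. A single non-convex profile with the median schedule is already optimal among the methods considered, to leading order in the iteration count.

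**Limitations & Future Work.** We treat noiseless inliers only. The constants are not optimized, and the outlier fraction allowed by our upper bounds is much smaller than in [8, 10]. Theorem 1 does not cover weights that concentrate on very few samples, as (2) can when $\epsilon^{(t)}\ll e_t$, although Theorem 3 does. The lower bounds concern iterations of the form (1), so they say nothing about extrapolation or random sampling.

In the Gaussian case, the two per-step rates differ by a factor of order $\log(3T/\eta)$ when $m\gtrsim nT/\eta$. When $m$ is proportional to $n$, Corollary 1 gives only a linear rate, and the optimal rate remains open.

## References

[1] A. Y. Aravkin, J. V. Burke, and D. He. IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095, 2019.

[2] K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

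[3] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[4] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63(1), 2010.

[5] P. W. Holland and R. E. Welsch. Robust regression using iteratively reweighted least-squares. *Communications in Statistics – Theory and Methods*, 6(9), 1977.

[6] C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

[7] G. Lerman, K. Li, T. Maunu, and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

[8] B. Mukhoty, G. Gopakumar, P. Jain, and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*, 2019.

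[9] L. Peng, C. Kümmerle, and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*, 2022.

[10] L. Peng, C. Kümmerle, and R. Vidal. On the convergence of IRLS and its variants in outlier-robust estimation. *CVPR*, 2023.

[11] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

[12] A. Rodomanov and Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Mathematical Programming*, 194, 2022.

[13] Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. *NeurIPS*, 2019.

[14] C. Sidhartha, L. Manam, and V. M. Govindu. Adaptive annealing for robust geometric estimation. *CVPR*, 2023.

[15] D. Straszak and N. K. Vishnoi. IRLS and slime mold: Equivalence and convergence. arXiv:1601.02712, 2016.

[16] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

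[17] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis*, 17(1), 1980.

[18] H. Yang, P. Antonante, V. Tzoumas, and L. Carlone. Graduated non-convexity for robust spatial perception: From non-minimal solvers to global outlier rejection. *IEEE Robotics and Automation Letters*, 5(2), 2020.

## A. Structure of the Appendix

- Section B proves Theorem 1.
- Section C proves Theorem 2 and Corollaries 1–3.
- Section D proves Theorem 3.
- Section E states the two standard probabilistic tools that we use, Lemmas 5 and 6.

## B. Proof of Theorem 1

### B.1. Notation and the Good Event

Put $b_i:=\operatorname{sgn}(a_i^\top u)a_i$ and $g_i:=b_i^\top u\ge0$. The $b_i$ are independent copies of a vector $b$ whose density is at most twice the standard Gaussian density.

Let $\sigma_i:=\nu_j$ for $i\in G_j$, and $\sigma_i:=0$ for inliers. With $z=x-x^*$, we have $r_i(x)=|b_i^\top z-\sigma_i|$. For $z\ne0$ and $\tau\ge0$, write

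$$z=z_1u+z_\perp\ \ (z_\perp\perp u),\qquad S_\tau:=\{i:|b_i^\top z-\sigma_i|\le\tau\},\qquad \kappa:=\min\{1,\tau/\|z\|\}.$$

Note that $d(z)=\|z\|$ if $z_1\ge0$, and $d(z)=\|z_\perp\|$ otherwise.

Apply Lemma 5(b), with failure probability $m^{-2}$, to each of the $T+1\le m$ classes $G$ formed by the outlier groups and the inliers. This gives, with $\Delta=O(n\log m)$,

$$\tfrac12|G|\,\mathbb P(b\in K)-\Delta\le\#\{i\in G:b_i\in K\}\le2|G|\,\mathbb P(b\in K)+\Delta \tag{5}$$

for every class $G$ and every intersection $K$ of at most three half-spaces. For the rest of this section we assume (5) and the conclusion of Lemma 6. Together they hold with probability at least $1-2/m$.

### B.2. Auxiliary Lemmas

The first lemma bounds the size and second moments of the set retained by a threshold.

**Lemma 1.** *Let $H:=48\log(3m)$ and $D:=4T\Delta H+48n$. For all $z\neq0$, $\tau\ge0$ and unit vectors $\xi$,*

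$$|S_\tau|\le4m\kappa+D,\qquad\sum\nolimits_{i\in S_\tau}(b_i^\top\xi)^2\le4m\kappa+D.$$

*Proof.* Let $a\sim\mathcal N(0,I_n)$ and $X:=a^\top z/\|z\|$, and let $\varphi$ be the density of $X$. We have $\mathbb E[(a^\top\xi)^2\mid X]\le\max\{1,X^2\}$, and $\max\{1,x^2\}\varphi(x)\le1/2$ for all $x$. The event $|a^\top z-\sigma|\le\tau$ confines $X$ to an interval of length $2\tau/\|z\|$. Passing from $a$ to $b$ costs a factor of two, so for every $\sigma$,

$$\mathbb P(|b^\top z-\sigma|\le\tau)\le2\kappa,\qquad\mathbb E\big[(b^\top\xi)^2\mathbf 1\{|b^\top z-\sigma|\le\tau\}\big]\le2\kappa .$$

Summing (5) over the classes proves the first claim.

Next apply (5) to the sets $\{|b^\top z-\sigma|\le\tau,\ \pm b^\top\xi>\sqrt\lambda\}$, and integrate over $\lambda\in[0,H]$. This yields

$$\sum\nolimits_{i\in S_\tau}\min\{(b_i^\top\xi)^2,H\}\le4m\kappa+2(T+1)\Delta H .$$

Finally, suppose $j$ of the numbers $(b_i^\top\xi)^2$ exceed $H$, and let $\Sigma$ be their sum. Lemma 6 gives $\Sigma\le24n+jH/2\le24n+\Sigma/2$. Hence $\Sigma\le48n$, and the second claim follows. □

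The second lemma shows that a threshold retains its share of outliers at any scale below $d(z)$.

**Lemma 2.** *Suppose $d(z)\ge\nu>0$, and let*

$$\ell(\tau):=\min\big\{1,\ (\tau+\nu+\|z_\perp\|)/\|z\|\big\}.$$

*Then, with $c_1:=\exp(-10)/(4\pi)$,*

$$\mathbb P\big(|b^\top z-\nu|\le\tau,\ b^\top u\ge\ell(\tau)/2\big)\ge c_1\kappa .$$

*Proof.* Rescale so that $\|z\|=1$, and put $z_2:=\|z_\perp\|$. Then $\nu\le1$, $1-z_2\le|z_1|\le1$, and $\ell(\tau)\le\kappa+\nu+z_2$.

Since $b=a$ when $a^\top u>0$, it suffices to prove the bound for $a$. The pair $(a^\top z,a^\top u)$ has the law of $(X,z_1X+z_2Y)$, where $X,Y$ are independent standard Gaussians. Restrict to $Y\in[3,4]$.

**Case 1: $z_1\ge0$.** For $X\in[\nu+\kappa/2,\nu+\kappa]$,

$$z_1X+z_2Y\ge(1-z_2)(\nu+\kappa/2)+3z_2\ge\nu+\kappa/2+z_2\ge\ell(\tau)/2 .$$

**Case 2: $z_1<0$.** Here $\nu\le d(z)=z_2$. For $X\in[\nu-\kappa,\nu-\kappa/2]$,

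$$z_1X+z_2Y\ge(1-z_2)\kappa/2-z_2+3z_2\ge\kappa/2+3z_2/2\ge\ell(\tau)/2 .$$

In both cases $|X-\nu|\le\tau$. The rectangle used has area $\kappa/2$ and lies in $\{X^2+Y^2\le20\}$, so its probability is at least $c_1\kappa$. □

### B.3. Completing the Proof

Set

$$\theta:=\frac{\eta}{2T},\qquad\mu:=\frac{c_1\theta}{512},\qquad N_1:=2D+\frac{\Delta}{32\mu}.$$

We take $c:=c_1/1024$, so that $\nu_{t+1}=\mu\nu_t$. Since $N_1=O((nT/\eta)\log^2m)$, a large enough $C$ ensures $N>N_1$.

Let $t<T$, $z:=x^{(t)}-x^*$ and $\nu:=\nu_t$, and assume $d(z)\ge\nu$. By induction, it suffices to show that $z^+:=x^{(t+1)}-x^*$ satisfies $d(z^+)\ge\mu\nu$.

**Thresholds.** Fix any $v$ with $\|v\|\le\mu\nu$, and define

$$F(\tau):=\sum\nolimits_{i\in S_\tau}g_i(\sigma_i-b_i^\top v).$$

Choose unit vectors $\xi,\xi'$ with $v=\|v\|\xi$ and $z_\perp=\|z_\perp\|\xi'$. Let $M_i:=\max\{1,g_i,|b_i^\top\xi|,|b_i^\top\xi'|\}$. We claim that every $i\in S_\tau$ satisfies

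$$g_i(\sigma_i-b_i^\top v)\ge\tfrac12g_i\sigma_i-2\mu\nu\,\ell(\tau)M_i^2. \tag{6}$$

This is clear if $b_i^\top v\le\sigma_i/2$. Otherwise $\sigma_i\le2\mu\nu M_i\le\nu M_i$. Since $|g_iz_1+b_i^\top z_\perp-\sigma_i|\le\tau$, we obtain

$$g_i\|z\|\le g_i|z_1|+g_i\|z_\perp\|\le\tau+\nu M_i+2M_i\|z_\perp\|.$$

Together with $g_i\le M_i$, this gives $g_i\le2\ell(\tau)M_i$. Now (6) follows from $b_i^\top v\le\mu\nu M_i$.

By Lemma 2 and (5), at least $c_1\theta m\kappa/2-\Delta$ indices of $G_t\cap S_\tau$ have $g_i\ge\ell(\tau)/2$. By Lemma 1, $\sum_{i\in S_\tau}M_i^2\le4(4m\kappa+D)$. Summing (6) therefore gives

$$\begin{aligned}F(\tau)&\ge\nu\ell(\tau)\Big[\frac{c_1\theta m\kappa}8-\frac\Delta4-8\mu(4m\kappa+D)\Big]\\&=8\mu\nu\,\ell(\tau)\Big[4m\kappa-D-\frac{\Delta}{32\mu}\Big]\\&\ge8\mu\nu\,\ell(\tau)\big(|S_\tau|-N_1\big),\end{aligned} \tag{7}$$

where the last step uses Lemma 1 again.

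**Monotone weights.** Normalize the weights of step $t$ so that $\max_iw_i=1$. By monotonicity, there is a random threshold $\tau$, supported on the residual values, with $w_i=\mathbb P_\tau(i\in S_\tau)$ for every $i$. The spread condition says that $\mathbb E_\tau|S_\tau|\ge N>N_1$.

Both $\ell(\tau)>0$ and $|S_\tau|$ are non-decreasing in $\tau$, so their covariance is non-negative. Hence (7) implies

$$\sum_iw_ig_i(\sigma_i-b_i^\top v)=\mathbb E_\tau F(\tau)\ge8\mu\nu\,\mathbb E_\tau[\ell(\tau)]\,\big(\mathbb E_\tau|S_\tau|-N_1\big)>0. \tag{8}$$

**The normal equation.** Every minimizer of (1) satisfies the normal equation in direction $u$, which reads

$$\sum\nolimits_iw_ig_i(\sigma_i-b_i^\top z^+)=0.$$

Suppose $d(z^+)\le\mu\nu$. Then $v:=z^++\lambda u$ has $\|v\|\le\mu\nu$ for some $\lambda\ge0$. For this $v$, the left side of (8) equals $-\lambda\sum_iw_ig_i^2\le0$, a contradiction. Thus $d(z^+)>\mu\nu=\nu_{t+1}$. □

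## C. Proofs of Theorem 2 and Its Corollaries

Let $\psi(r):=\min\{r,r^{p-1}\}\in(0,1]$ for $r>0$. The quantity $\Psi_t$ below is a soft count of the outliers whose magnitude is comparable to $Ue_t$.

**Lemma 3** (One Step). *Suppose Assumptions 1 and 2 hold and $e_t>0$. For an integer $1\le s\le m$, set*

$$U:=2\sqrt{\Lambda(s)/s}\ge2,\qquad\Psi_t:=\sum_{i:\,o_i\ne0}\psi\Big(\frac{\|o_i\|}{Ue_t}\Big).$$

*Then $e_{t+1}\le\alpha(s)(2+\Psi_t/s)\,e_t$.*

*Proof.* Write $z:=x^{(t)}-x^*$, $r_i:=r_i(x^{(t)})$ and $\Lambda:=\Lambda(s)$. By Assumption 2, at least $m/2$ residuals are at most $e_t$, and at most $m/4$ residuals are zero. Hence $0<\epsilon^{(t)}\le e_t$.

At least $m/2$ samples have $w_i\ge1/4$. For any unit vector $v$, at least $m/4$ of them are inliers with $\|A_iv\|>\gamma$. Therefore

$$\sum\nolimits_iw_i\|A_iv\|^2\ge\gamma^2m/16 .$$

In particular, (1) has a minimizer. We may assume $e_{t+1}>0$ and write $x^{(t+1)}-x^*=e_{t+1}v$. The objective of (1) at $x^{(t+1)}$ is at most its value at $x^*$. Expanding this inequality gives

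$$e_{t+1}\le\frac{32}{\gamma^2m}\sum\nolimits_iw_i\|o_i\|\,\|A_iv\|. \tag{9}$$

**Large outliers masked by the current error.** Let

$$B:=\{i:\|o_i\|>Ue_t,\ \|A_iz\|\ge\|o_i\|/2\}.$$

Each $i\in B$ has $\|A_iz\|^2>\Lambda e_t^2/s$, so $|B|<s$. By Cauchy–Schwarz, $B$ contributes at most $2\sum_{i\in B}\|A_iz\|\|A_iv\|\le2\Lambda e_t$ to the sum in (9).

**The remaining outliers.** For an outlier $i\notin B$, put $\lambda_i:=\|o_i\|/(Ue_t)$. We claim that $w_i\|o_i\|\le Ue_t\psi(\lambda_i)$. If $\lambda_i\le1$, this follows from $w_i\le1$. If $\lambda_i>1$, then $r_i\ge\|o_i\|/2$, so $r_i/\epsilon^{(t)}\ge\lambda_i$ and $w_i\le\lambda_i^{p-2}$, which again gives the claim.

The $s$ largest of the numbers $\|A_iv\|$ sum to at most $\sqrt{s\Lambda}$, and each of the others is at most $\sqrt{\Lambda/s}$. Since $\psi\le1$, the outliers outside $B$ contribute at most

$$Ue_t\big(\sqrt{s\Lambda}+\Psi_t\sqrt{\Lambda/s}\big)=2\Lambda e_t(1+\Psi_t/s).$$

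Substituting both contributions into (9) proves the lemma. □

*Proof of Theorem 2.* If $e_t=0$, then $\epsilon^{(t)}=0$ and the iterates stay at $x^*$. So we may assume that the errors under consideration are positive. Lemma 3 with $s=k$ and $\Psi_t\le k$ gives $e_{t+1}\le3\alpha(k)e_t\le e_t/2$.

Now take $s=\lceil k/T\rceil$. For each outlier, the ratio $\|o_i\|/(Ue_t)$ at least doubles at every step. Summing separately over the steps where it is at most $1$ and where it exceeds $1$, we get

$$\sum_{t<T}\psi\Big(\frac{\|o_i\|}{Ue_t}\Big)\le2+\frac1{1-2^{p-1}}\le\frac4{1-p}.$$

Here we used $1-2^{-x}\ge x/2$ on $[0,1]$. Thus $\sum_{t<T}\Psi_t\le4k/(1-p)$. By Lemma 3 and the AM–GM inequality,

$$\Big(\frac{e_T}{e_0}\Big)^{1/T}\le\frac1T\sum_{t<T}\alpha(s)\Big(2+\frac{\Psi_t}s\Big)\le\alpha(s)\Big(2+\frac{4k}{(1-p)sT}\Big)\le\frac{6\alpha(s)}{1-p}.\qquad\square$$

*Proof of Corollary 1.* A standard Gaussian $X$ has $\mathbb P(|X|\le1/8)<0.1$ and $\mathbb P(|X|>1)<0.32$. For large $C'$, Lemma 5(a) shows that, with probability at least $1-1/m$, the empirical frequency of every slab is within $0.02$ of its probability. Assumption 2 then holds with $\gamma=1/8$ for every outlier set of size at most $k\le m/8$.

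On the event of Lemma 6, $\alpha(s)=O\big((n+s\log(3m/s))/m\big)$ for all $s$. So $\alpha(k)\le1/6$ if $\eta_0$ is small and $C'$ is large. For $T\le k$ we have $k/T\le\lceil k/T\rceil\le2k/T$, and (4) gives the claim. □

*Proof of Corollary 2.* The weights of Algorithm 1 are monotone because $\omega$ is non-increasing. They are at most $1$ and sum to at least $m/8\ge N$.

Let $T=\lceil(1+\varepsilon)L/\log L\rceil$. For small $\delta$, we have $T\le L\le k$ and $n/m\le\eta/T$. Corollary 1 then gives

$$e_T/e_0\le\exp\big(-T(\log T-\log\log T-O(1))\big)=\exp\big(-(1+\varepsilon-o(1))L\big)\le\delta .$$

For (b), apply Theorem 1 with $T=\lfloor(1-\varepsilon)L/\log L\rfloor$ and $x^{(0)}=x^*+\nu_0u$. For every $t\le T$,

$$e_t/e_0\ge(c\eta/T)^T=\exp\big(-(1-\varepsilon+o(1))L\big)>\delta.\qquad\square$$

*Proof of Corollary 3.* Divide all $(A_i,y_i)$ by $\sqrt2$. Then $\|A_iv\|\le1$ for all unit $v$, and $\Lambda(s)=s$.

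View a unit vector $v\in\mathbb R^{12}$ as a $3\times4$ matrix. It has a row $(f^\top,f_0)$ of norm at least $1/\sqrt3$, and $\sqrt2\|A_iv\|\ge|f^\top q_i+f_0|$. If $\|f\|\ge1/4$, the inequality $|f^\top q_i+f_0|\le\gamma_0/4$ places $q_i$ within distance $\gamma_0$ of a fixed plane. If $\|f\|<1/4$, then $|f_0|>1/2$, and the inequality fails on the whole unit ball.

So Assumption 2 holds with $\gamma=\gamma_0/(4\sqrt2)$, and $\alpha(s)=2048s/(\gamma_0^2m)$. For large $C''$ we have $\alpha(k)\le1/6$. Now apply Theorem 2 with $\lceil k/T\rceil\le2k/T$. □

## D. Proof of Theorem 3

The centroid $\bar q$ of the inlier source points lies in the open unit ball. We split the outliers into groups of size at least three. The source points of each group are the vertices of a small regular polygon centered at $\bar q$. We set

$$y_i=R^*q_i+h^*+\sigma_iu,$$

where the *shift* $\sigma_i$ is constant on each group. The inliers form one more group, with shift $0$.

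**Lemma 4** (Reduction to a Line). *If $x^{(t)}=(R^*,h^*+\lambda_tu)$, then $r_i(x^{(t)})=|\lambda_t-\sigma_i|$. For monotone weights, (1) has the unique solution $(R^*,h^*+\lambda_{t+1}u)$, where*

$$\lambda_{t+1}=\sum\nolimits_iw_i\sigma_i\Big/\sum\nolimits_iw_i .$$

*Proof.* The formula for the residuals is immediate. Equal residuals receive equal weights, so the weights are constant on each group. Each group has centroid $\bar q$, so the objective of (1) equals

$$\sum_iw_i\|(R-R^*)(q_i-\bar q)\|^2+\sum_iw_i\|(R-R^*)\bar q+h-h^*-\sigma_iu\|^2 .$$

The minimum of the second sum over $h$ does not depend on $R$. The first sum vanishes only at $R=R^*$, because some non-collinear group has positive weight. Minimizing over $h$ gives the formula. □

In what follows $\lambda_0=e_0$. All shifts are non-negative, so $e_t=\lambda_t$.

**Proof of (i).** Let $\theta:=\eta/(2T)$. Use $T$ groups of size at least $\lfloor k/T\rfloor\ge\max\{3,\theta m\}$, with shifts $\nu_j:=\theta^je_0$ for $j=0,\dots,T-1$.

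Suppose $t<T$ and $\lambda_t\ge\nu_t$. Let $W$ be the weight of a sample in group $t$. A sample with $\sigma_i<\nu_t$ has a larger residual, and hence weight at most $W$. These samples have total weight at most $(1-\theta)mW$, while the others have total weight at least $\theta mW$.

So at least a $\theta$ fraction of the total weight lies on shifts $\sigma_i\ge\nu_t$. (If $W=0$, all of it does.) Lemma 4 gives $\lambda_{t+1}\ge\theta\nu_t$, and induction finishes the proof.

**Proof of (ii).** Use one outlier group with shift $2e_0$. Suppose $0<\lambda_t\le e_0$, and let $W_0$ and $W_1$ be the inlier and outlier weights. Monotonicity gives $W_1\le W_0$. Convexity gives $W_0\lambda_t\le W_1(2e_0-\lambda_t)\le2e_0W_1$. Hence

$$\eta\lambda_t\le\lambda_{t+1}=\frac{2\eta e_0W_1}{(1-\eta)W_0+\eta W_1}\le2\eta e_0\le e_0 ,$$

and induction applies.

**Proof of (iii).** A coherent group of outliers attracts nearby iterates when $\epsilon^{(t)}$ is small, as noted in [8]. We place such a group at the least-squares solution, so that a large $\epsilon^{(t)}$ also leads there. Set

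$$\theta:=\eta/2\le\tfrac14,\qquad K:=(1-\theta)/\theta\ge3,\qquad\zeta:=(\theta/4)^{1/(1-p)}\le\tfrac1{16}.$$

Use two groups of size $k/2$ with shifts $\sigma$ and $K\sigma$, where $\sigma>0$ will satisfy $K\sigma\le\zeta e_0/4$. Let $W_0,W_1,W_2$ be the weights at the shifts $0,\sigma,K\sigma$. Lemma 4 gives

$$\lambda_{t+1}-\sigma=\frac{(1-2\theta)(W_2-W_0)}{(1-2\theta)W_0+\theta W_1+\theta W_2}\,\sigma. \tag{10}$$

Call $\lambda$ *trapped* if $|\lambda-\sigma|\le\zeta\sigma$. We make three observations.

1. *The iterate $\lambda_1$ is trapped.* All initial residuals lie in $[(1-\zeta/4)e_0,e_0]$. So the weights differ by a factor of at most $(1-\zeta/4)^{-2}\le1+\zeta$, and (10) gives the claim.

2. *If $\lambda_t$ is trapped and $\epsilon^{(t)}\ge K\sigma$, then $\lambda_{t+1}=\sigma$.* Indeed, all residuals are at most $\epsilon^{(t)}$, so the weights are equal.

3. *If $\lambda_t$ is trapped and $\epsilon^{(t)}\le\zeta\sigma$, then $\lambda_{t+1}$ is trapped.* Here $W_1\ge(\zeta\sigma)^{p-2}$ and $W_0,W_2\le(\sigma/2)^{p-2}$. So (10) gives $|\lambda_{t+1}-\sigma|\le4\zeta^{2-p}\sigma/\theta=\zeta\sigma$.

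It remains to choose $\sigma$ so that none of $\epsilon^{(1)},\dots,\epsilon^{(T-1)}$ lies in the open interval $(\zeta\sigma,K\sigma)$. Consider the $T$ candidates $\sigma=(\zeta/K)^je_0/4$ for $j=1,\dots,T$. They all satisfy $K\sigma\le\zeta e_0/4$, and their intervals are pairwise disjoint. So one of the intervals misses all $T-1$ values. For that candidate $\lambda_T$ is trapped, and

$$e_T\ge(1-\zeta)\sigma\ge\tfrac15(\zeta/K)^Te_0 .$$

Finally, $\zeta/K\ge\zeta\theta\ge(\eta/8)^{(2-p)/(1-p)}$. □

## E. Auxiliary and Known Results

Intersections of at most three half-spaces in $\mathbb R^n$, each open or closed, form a class of VC dimension $O(n)$. The additive and relative Vapnik–Chervonenkis inequalities specialize to this class as follows.

**Lemma 5** (see [3, Sections 3 and 5.1]). *Let $X_1,\dots,X_M$ be i.i.d. in $\mathbb R^n$ with law $P$ and empirical measure $P_M$, and let $\delta\in(0,1)$. There is an absolute constant $C_0$ such that each of the following holds with probability at least $1-\delta$, simultaneously for all intersections $K$ of at most three half-spaces:*

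*(a) $|P_M(K)-P(K)|\le C_0\sqrt{(n+\log(2/\delta))/M}$.*

*(b) $\frac12MP(K)-\Delta\le MP_M(K)\le2MP(K)+\Delta$, where $\Delta=C_0\big(n\log(2M)+\log(2/\delta)\big)$.*

The last lemma is a standard bound on Gaussian submatrices (cf. [2]).

**Lemma 6.** *Let $a_1,\dots,a_m$ be i.i.d. $\mathcal N(0,I_n)$. With probability at least $1-1/m$, for all $1\le s\le m$, all $|S|\le s$ and all unit vectors $v$,*

$$\sum\nolimits_{i\in S}(a_i^\top v)^2\le24\big(n+s\log(3m/s)\big).$$

*Proof.* The operator norm of an $s\times n$ standard Gaussian matrix exceeds $\sqrt n+\sqrt s+\lambda$ with probability at most $\exp(-\lambda^2/2)$ [16, Theorem 6.1]. Take $\lambda^2=6s\log(3m/s)$. The square of this threshold is at most $2n+2(1+\sqrt6)^2s\log(3m/s)$, which is at most the stated bound.

There are at most $(3m/s)^s$ sets of size $s$, and $s\log(3m/s)$ is increasing on $[1,m]$. So the total failure probability is at most $\sum_{s=1}^m(3m/s)^{-2s}\le m(3m)^{-2}\le1/m$. □
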